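# A Note on How Many Nested Targets Q-learning Needs with a Generative Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xu and Yu (2022) proved that target Q-learning reaches accuracy $\varepsilon$ with $\widetilde O(H^4/\varepsilon^2)$ samples per state-action pair, where $H=1/(1-\gamma)$. They suggested that variance reduction should lower this to the minimax rate $H^3/\varepsilon^2$. We determine how much variance reduction can gain. Suppose that each Bellman backup is a telescoping sum over at most $L$ frozen targets. For every fixed $L$, the optimal number of samples per pair is, up to one logarithmic factor,
$$\frac{H^3}{\varepsilon^2}+H\left(\frac{H^3}{\varepsilon^2}\right)^{1/L}.$$
The lower bound holds simultaneously for all step sizes in $[0,1]$, batch sizes and target schedules, even if they are chosen after seeing the data. It also allows averaging, truncation and optimistic bonuses. Consequently, no fixed number of nested targets is minimax optimal at every accuracy. For $\varepsilon=H^\alpha$ with $\alpha<1$, exactly $1+\lceil 1/(2-2\alpha)\rceil$ are needed.

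## 1 Introduction

A target network holds the bootstrap signal of Q-learning fixed over many updates (Mnih et al., 2015). Lee and He (2020) analyzed the tabular version of this idea. Li, Xu and Yu (2022) then showed that sequential target Q-learning (SeqTQ-learning), which sweeps through all state-action pairs, needs $\widetilde O(H^4/\varepsilon^2)$ sweeps. This is a factor $H$ above the minimax rate (Azar et al., 2013), which we denote by
$$n:=H^3/\varepsilon^2 .$$
Their paper considers accuracies up to $H$, and it closes by proposing variance reduction to remove the extra factor.

Variance reduction adds an older target $\overline W$ and estimates $P\overline W$ and $P(W-\overline W)$ from separate batches. This attains $\widetilde O(n)$ for $\varepsilon\le1$ (Sidford et al., 2018; Wainwright, 2019). Longer telescoping sums have extended the range. Jin et al. (2024) reach $\varepsilon\le\sqrt H$ with about $H$ terms, and Chen, Lu and Zhang (2026) reach all $\varepsilon<H$ with about $\log H$ terms. We call the number of terms the *depth*, and we ask what each additional level is worth.

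Existing lower bounds do not answer this question. The closest is the $\widetilde\Omega(H^4/\varepsilon^2)$ bound of Li et al. (2024), which concerns vanilla Q-learning with constant or rescaled linear step sizes. Weissmann et al. (2026) and Wille et al. (2026) study the schedule of a single target and optimize an upper bound.

First, we prove that depth $L$ requires $\Omega(n+Hn^{1/L}/L)$ sweeps. The hard instance has two states and duplicated actions, following Azar et al. (2013) and Li et al. (2024). The new step concerns the ages of the samples. A sum with $L$ terms must leave one of $L+1$ time scales unused, and maximization over actions turns that scale into a bias. Versions of the bound also hold for two-action MDPs and for pessimistic algorithms.

Second, we match the bound with nested target Q-learning (**NestTQ-learning**). The algorithm takes truncation from Jin et al. (2024), and it takes the combination of optimism with multiscale snapshots from Chen, Lu and Zhang (2026). Nested reference points also appear in optimization (Zhou et al., 2018). Our addition is an analysis in which the batch size for a difference depends on its time span but only logarithmically on the accuracy. This is needed to obtain the right exponent at a fixed depth.

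Finally, we identify the least depth that attains the minimax rate. Depth $L\ge2$ suffices up to $\varepsilon=H^{1-1/(2L-2)}$ and fails at any larger power of $H$. When $\varepsilon$ is a small constant multiple of $H$, the required depth has order $\log H/\log\log H$.

**Table 1.** Samples per state-action pair, with $n=H^3/\varepsilon^2$.

| Algorithm or lower bound | Depth | Samples |
|---|---|---|
| SeqTQ-learning (Li, Xu and Yu, 2022) | $1$ | $\widetilde O(Hn)$ |
| Sidford et al. (2018); Wainwright (2019) | $2$ | $\widetilde O(n+H^3)$ |
| Jin et al. (2024) | $\widetilde O(H)$ | $\widetilde O(n+H^2)$ |
| Chen, Lu and Zhang (2026) | $O(\log H)$ | $\widetilde O(n)$ |
| **NestTQ-learning (Theorem 3)** | any fixed $L$ | $\widetilde O(n+Hn^{1/L})$ |
| Lower bound for two step-size rules (Li et al., 2024) | $1$ | $\widetilde\Omega(Hn)$ |
| **Lower bound for all schedules (Theorem 1)** | any fixed $L$ | $\Omega(n+Hn^{1/L})$ |

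## 2 Preliminary

We consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, an unknown kernel $P$, known rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Throughout, $\gamma\in[3/4,1)$, $0<\varepsilon\le H/24$ and $\delta\in(0,1)$.

For $V\in\mathbb R^{\mathcal S}$, let $PV(s,a)$ and $\sigma_{s,a}(V)$ be the mean and standard deviation of $V(s')$ under $s'\sim P(\cdot\mid s,a)$. Write $\operatorname{sp}(V)=\max V-\min V$. The Bellman operator
$$\mathcal TV(s)=\max_a\{r(s,a)+\gamma PV(s,a)\}$$
is monotone and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is $V^\star$, and $Q^\star=r+\gamma PV^\star$. In particular, $\mathcal TV\le V$ implies $V\ge V^\star$.

## 3 Algorithms and Main Results

As in SeqTQ-learning, samples arrive in sweeps, each of which costs $|\mathcal S||\mathcal A|$ queries.

**Oracle 1 (Sweep).** Sweep $t$ returns an independent sample $s'_t(s,a)\sim P(\cdot\mid s,a)$ for every pair. We write $\widehat P_tV(s,a)=V(s'_t(s,a))$.

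### 3.1 Target Q-learning of Depth $L$

A *run of depth at most $L$ with $M$ sweeps* starts from a constant target $W_0=w_0\mathbf 1$. It creates finitely many tables $Q_j\in\mathbb R^{\mathcal S\times\mathcal A}$ and targets $W_j\in\mathbb R^{\mathcal S}$. Step $j\ge1$ takes place after sweep $\tau_j$, where $0=\tau_0\le\tau_1\le\dots\le M$.

A *chain* for step $j$ is a list $\omega=((j_1,t_1),\dots,(j_\ell,t_\ell))$ with $0\le\ell\le L$ and
$$0\le j_i<j,\qquad \tau_{j_i}<t_i,\qquad t_1\le\dots\le t_\ell\le\tau_j .$$
Thus a sweep is applied only to targets frozen before it was drawn. Put $j_0=0$, and call $e=j_\ell$ the end of the chain. The backup of a nonempty chain is
$$F_\omega=r+\gamma w_0+\gamma\sum_{i=1}^{\ell}\widehat P_{t_i}\big(W_{j_i}-W_{j_{i-1}}\big).$$
The backup of the empty chain is the constant initial table $w_0$. Step $j$ sets
$$Q_j=\mathbb E_{\omega\sim\mu_j}[F_\omega]+\beta_j,\qquad W_j(s)=W_{j'}(s)+\phi_j\Big(\max_aQ_j(s,a)-W_{j'}(s)\Big).\tag{1}$$
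Here $\mu_j$ is any distribution on chains for step $j$, $\beta_j$ is a table of bonuses, and $j'<j$. The function $\phi_j$ is nondecreasing and $1$-Lipschitz, with $\phi_j(0)=0$. All these choices may depend on the MDP and on all the samples.

A run is *regular* if each $\beta_j$ takes its minimum value at every pair whose transition is deterministic. This permits no bonus, a constant shift of either sign, or an empirical Bernstein bonus.

The following algorithms produce regular runs.

- **Depth 1:** SeqTQ-learning and synchronous Q-learning with any step sizes in $[0,1]$. Arbitrary target periods, soft targets and iterate averaging are allowed, since each only forms convex combinations of backups.
- **Depth 2:** the variance-reduced Q-learning of Wainwright (2019), and its analogue with a periodically frozen target.
- **Depth $O(\log H)$:** the optimistic value iterates of Chen, Lu and Zhang (2026), where $\phi_j$ is a clipping function.

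For a sufficiently large absolute constant $C$, define
$$M_L=10^{-8}\max\Big\{n,\ \frac{Hn^{1/L}}{L}\Big\},\qquad N=\Big\lceil CH^3\Big(Hn\log H+\log\frac2\delta\Big)\Big\rceil .$$

**Theorem 1 (Lower Bound at Every Depth).** *For any $|\mathcal S|\ge2$ and $|\mathcal A|\ge N$, there is an MDP with the following property. Let $L\ge1$ and $1\le M\le M_L$ be integers. With probability at least $1-\delta$, every regular run of depth at most $L$ with $M$ sweeps satisfies*
$$\|Q_j-Q^\star\|_\infty\ge\tfrac32\varepsilon\quad\text{and}\quad\|W_j-V^\star\|_\infty\ge\tfrac32\varepsilon\qquad\text{for all }j\ge1.\tag{2}$$

Taking $\delta=1/4$ shows that the expected error also exceeds $\varepsilon$. Since $N$ is polynomial in $H$ and $1/\varepsilon$, the instance does not exploit logarithms hidden in the upper bounds.

**Remark 1.** The exponent has a simple informal explanation. Suppose level $\ell$ uses batches of size $T_\ell$, and put $T_{L+1}=1$. Accuracy requires $T_1\gtrsim n$. Among many actions, one sees a rare transition in its level-$(\ell+1)$ batch and gives it weight $1/T_{\ell+1}$. This stalls value iteration after about $T_{\ell+1}$ steps, until level $\ell$ is refreshed. Hence $H$ useful steps cost about $H\sum_\ell T_\ell/T_{\ell+1}\gtrsim Hn^{1/L}$ sweeps. The proof does not assume this batch structure.

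Monotone schemes such as that of Sidford et al. (2018) subtract a variance-dependent term, so they need not be regular. To treat schemes of this kind, let
$$X_t=\mathbb E_{\mu_j}\sum_{i:t_i=t}(W_{j_i}-W_{j_{i-1}})$$
be the vector to which step $j$ applies sweep $t$. Let $\overline Q_j$ be $\mathbb E_{\mu_j}F_\omega$ with each $\widehat P_t$ replaced by $P$. Call a run *pessimistic* if $w_0=0$ and, for all $j\ge1$ and all $(s,a)$,
$$0\le W_j\le V^\star,\qquad Q_j(s,a)\le\overline Q_j(s,a)-\max\Big\{\max_t\operatorname{sp}(X_t),\ \Big(\sum_t\sigma^2_{s,a}(X_t)\Big)^{1/2}\Big\}.\tag{3}$$
Subtracting a sufficiently large multiple of a Bernstein radius from each batch mean gives this margin on the confidence event.

**Theorem 2 (Few Actions).** *Let $L,M\ge1$ be integers.*

*(a) Let $q=1+\lceil\log_2N\rceil$, and suppose $q\le H$. There is an MDP with two actions and $2^q$ states on which the following holds for $M\le M_L/q^3$. With probability at least $1-\delta$, every regular run of depth at most $L$ with $M$ sweeps and all $\phi_j$ equal to the identity satisfies (2).*

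*(b) There is an MDP with two states and one action on which every pessimistic run of depth at most $L$ with $M\le M_L$ sweeps satisfies (2).*

### 3.2 Nested Target Q-learning

The matching algorithm refreshes its $L$ targets at geometrically spaced periods. Set
$$K=\lfloor H\rfloor,\qquad E=\Big\lceil\log_{4/3}\frac{2H}\varepsilon\Big\rceil,\qquad\theta=\frac1{50L},\qquad\iota=\log\frac{8|\mathcal S||\mathcal A|EKL}{\delta}.$$
The inner loop $\operatorname{Est}(U,R,T)$ draws $T$ new sweeps. At each pair it computes the mean $\widehat\mu$ and the unbiased sample variance $\widehat\sigma^2$ of the values $U(s')$. It returns
$$\widehat\mu+\widehat\sigma\sqrt{2\iota/T}+5R\iota/T .$$
An epoch with error level $u$ uses $\rho=u/H$ and
$$d_1=\frac{H^3}{u^2},\qquad R_1=H,\qquad m=\lceil d_1^{1/L}\rceil,\qquad m_\ell=m^{L-\ell}\quad(1\le\ell\le L).$$
For $\ell\ge2$, it uses $d_\ell=\min\{m_{\ell-1},K\}$ and $R_\ell=d_\ell\rho$. The batch sizes are $T_\ell=\lceil34\iota d_\ell/\theta^2\rceil$. At iteration $k$, the most recent refresh of level $\ell$ is at $k_\ell=m_\ell\lfloor k/m_\ell\rfloor$. In particular, $k_L=k$.

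**Algorithm 1 (NestTQ-learning).**

1. Initialize $V=H\mathbf 1$.
2. For $u=H,\frac34H,\dots,(\frac34)^{E-1}H$, run one epoch:
   - Set $V_0=V$.
   - For $k=0,\dots,K-1$:
     - For $\ell=1,\dots,L$ in order, if $m_\ell$ divides $k$, set $G_\ell=\operatorname{Est}(U_\ell,R_\ell,T_\ell)$. Here $U_1=V_{k_1}$, and $U_\ell=V_{k_\ell}-V_{k_{\ell-1}}$ for $\ell\ge2$.
     - Set $Q_{k+1}=r+\gamma\sum_\ell G_\ell$.
     - Set $V_{k+1}=\max\{V_k-\rho,\ \min\{V_k,\ \max_aQ_{k+1}(\cdot,a)\}\}$.
   - Set $V=V_K$.
3. Output the average $\widehat Q$ of $r+\gamma\widehat P_tV$ over $\lceil2H^2\iota/\varepsilon^2\rceil$ new sweeps.

This is a regular run of depth at most $L$. The distribution $\mu_j$ picks one sweep uniformly from the current batch of each level, and $\phi_j$ clips to $[-\rho,0]$.

**Theorem 3 (Sample Complexity of Algorithm 1).** *On every MDP, Algorithm 1 satisfies $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$. It stores $O(L|\mathcal S||\mathcal A|)$ numbers, and its number of sweeps is*
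$$O\big((L^2n+L^4Hn^{1/L})\,\iota\big).$$

**Corollary 1 (Required Depth).** *Fix $\delta<1/2$ and let $H\to\infty$. Consider the least depth at which regular runs reach accuracy $\varepsilon$ on all MDPs, with probability $1-\delta$, in $\widetilde O(n)$ sweeps.*

*(a) If $\varepsilon=H^\alpha$ for a fixed $\alpha<1$, this depth is $1+\lceil1/(2-2\alpha)\rceil$.*

*(b) If $\varepsilon=H/24$, this depth is $\Theta(\log H/\log\log H)$, with constants depending on the power of the logarithm allowed in $\widetilde O$.*

*Proof.* In (a), $n=H^{3-2\alpha}$. Hence $Hn^{1/L}\le n$ exactly when $L\ge1+1/(2-2\alpha)$, and for smaller $L$ the ratio $Hn^{1/L}/n$ is a positive power of $H$. Now apply Theorems 1 and 3.

In (b), $n=576H$. By Theorem 1, $H^{1/L}/L$ must be at most polylogarithmic in $H$, which forces $L=\Omega(\log H/\log\log H)$. Theorem 3 with $L=\lceil\log H/\log\log H\rceil$ gives the converse. ∎

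**Remark 2.** For every fixed $\alpha<1$, Theorem 3 gives the minimax rate for $\varepsilon\le H^\alpha$ with $O(|\mathcal S||\mathcal A|)$ memory. Jin et al. (2024) obtain this for $\alpha\le1/2$. Chen, Lu and Zhang (2026) cover all accuracies with $O(|\mathcal S||\mathcal A|\log H)$ memory. They use $\widetilde O(dH/u)$ sweeps for a difference spanning $d$ iterations, whereas we use $\widetilde O(d)$. Both papers also return a near-optimal policy, while we only estimate $Q^\star$.

**Remark 3.** Theorems 1 and 2 concern the updates (1). They do not cover replay, negative mixture weights, or weights that differ between pairs, as in asynchronous updates. They are also not memory lower bounds, because a recursive estimator can accumulate many levels in one table.

## 4 Conclusion

The $H^4/\varepsilon^2$ rate of target Q-learning is the case $L=1$ of the tight rate $H^3/\varepsilon^2+H(H^3/\varepsilon^2)^{1/L}$. Tuning step sizes or target periods cannot improve these exponents. Variance reduction does reach the minimax rate, as Li, Xu and Yu expected, but the depth it needs is unbounded as $\varepsilon$ approaches the scale $H$.

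## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

Let $p=1/H\le1/4$, so that $1-p=\gamma$. For real $h\ge1$ and $c\in\mathbb R^M$, define
$$\kappa(h)=\frac12\max\Big\{\frac1h,\sqrt{\frac ph}\Big\},\qquad D(c)=\sup\Big\{\kappa(h)\sum_{t\in I}c_t:\ h\ge1,\ I\subseteq[M],\ |I|\le h\Big\}.$$
The empty set is allowed, so $D(c)\ge0$. Lemma 3 in Appendix B shows that maximizing over $N$ identical actions produces a bias of at least $D(c)$, uniformly in $c$. We show that this bias keeps the error above the decreasing line
$$f(\tau)=3\varepsilon(2-\tau/M)\in[3\varepsilon,6\varepsilon].$$

**Lemma 1 (An Unused Time Scale).** *Let $1\le q\le H$ and $1\le M\le M_L/q^3$. Fix a step $j\ge1$ and a distribution $\mu$ on its chains. Suppose that real numbers $y_0,\dots,y_{j-1}$ satisfy $y_0\ge H/2$ and $y_i\ge f(\tau_i)$. Put*
$$c_t=\mathbb E_\mu\sum_{i:t_i=t}(y_{j_{i-1}}-y_{j_i}).\tag{4}$$
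*Then $\gamma^q\big(\gamma\,\mathbb E_\mu y_e+D(c)\big)\ge f(\tau_j)$.*

*Proof.* Let $z_i=y_i-f(\tau_j)$. Since $6\varepsilon\le H/4$,
$$z_0\ge H/4,\qquad z_i\ge3\varepsilon(\tau_j-\tau_i)/M\ge0.\tag{5}$$
It suffices to prove
$$\Gamma:=\gamma\,\mathbb Ez_e+D(c)\ge40q\varepsilon/H.\tag{6}$$
Indeed, the quantity in the lemma equals $\gamma^{q+1}f(\tau_j)+\gamma^q\Gamma$. We have $(1-\gamma^{q+1})f(\tau_j)\le12q\varepsilon/H$ and $\gamma^q\ge\gamma^H\ge(3/4)^4>0.3$.

*Case 1: $M\le10^{-8}n/q^3$.* Take $I=[M]$ and $h=M$ in the definition of $D$. The sum of all $c_t$ telescopes to $z_0-\mathbb Ez_e$. Since $\kappa\le1/2\le\gamma$ and $M\le n/(320q)^2$,
$$\Gamma\ge\kappa(M)z_0\ge\tfrac18\sqrt{H/M}\ge40q\varepsilon/H .$$

*Case 2: $M\le10^{-8}Hn^{1/L}/(Lq^3)$.* Set
$$B=\Big(\frac{n}{(320q(L+1))^2}\Big)^{1/L}\ge\frac{n^{1/L}}{(640q)^2},$$
where we used $(L+1)^{1/L}\le2$. Substitution gives
$$\min\Big\{\frac18\sqrt{\frac H{B^L}},\ \frac{3\varepsilon B}{2M}\Big\}\ge(L+1)\frac{40q\varepsilon}{H}.\tag{7}$$

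Define the *age* of sweep $t\le\tau_j$ as $\tau_j-t+1$. Let $a_1\ge\dots\ge a_\ell\ge1$ be the ages of the sweeps in a chain. Since $\tau_{j_i}<t_i$, (5) implies
$$z_{j_i}\ge3\varepsilon a_i/M\qquad(1\le i\le\ell).\tag{8}$$
In particular, $z_e\ge3\varepsilon/M$ for every chain; for the empty chain this follows from $z_0\ge H/4$. If $B\le1$, then $\Gamma\ge3\varepsilon/(2M)\ge3\varepsilon B/(2M)$, and (7) proves (6). So assume $B>1$.

Let $I_h$ be the set of sweeps $t\le\tau_j$ of age less than $h$, so that $|I_h|\le h$. For a chain, let $i(h)$ count the indices with $a_i\ge h$. The links with $t_i\in I_h$ are exactly those with $i>i(h)$. Therefore
$$\sum_{t\in I_h}c_t=\mathbb E\big[z_{j_{i(h)}}-z_e\big].$$
Using $\kappa\le\gamma$ again, we get $\Gamma\ge\kappa(h)\,\mathbb Ez_{j_{i(h)}}$. Summing over $h=1,B,\dots,B^L$ gives
$$(L+1)\Gamma\ge\mathbb E\sum_{k=0}^L\kappa(B^k)\,z_{j_{i(B^k)}}.\tag{9}$$

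Fix a chain. It has at most $L$ ages, so one of the $L+1$ intervals
$$[1,B),\ [B,B^2),\ \dots,\ [B^{L-1},B^L),\ [B^L,\infty)$$
contains none of them. Let $B^k$ be the left endpoint of such an interval.

- If $i(B^k)=0$, the $k$-th summand in (9) is at least $\kappa(B^L)H/4\ge\frac18\sqrt{H/B^L}$.
- Otherwise $k<L$ and $a_{i(B^k)}\ge B^{k+1}$. By (8), the summand is at least $\frac1{2B^k}\cdot\frac{3\varepsilon B^{k+1}}M=\frac{3\varepsilon B}{2M}$.

All other summands are nonnegative. Thus (7) and (9) prove (6). ∎

*Proof of Theorem 1.* The MDP has two relevant states, $\mathsf g$ and $\mathsf b$. Any further states are absorbing and unreachable from them. State $\mathsf g$ is absorbing with reward $1$. At $\mathsf b$, every action has reward $0$, moves to $\mathsf g$ with probability $p$, and otherwise stays at $\mathsf b$. The gap $x^\star=V^\star(\mathsf g)-V^\star(\mathsf b)$ satisfies $x^\star=1+\gamma^2x^\star$, so $x^\star\ge H/2$.

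Let $\xi^a_t$ indicate that $s'_t(\mathsf b,a)=\mathsf g$. Since $M\le Hn$, Lemma 3 applies. Fix a sample in its event and any regular run. The rest of the argument is deterministic. Define
$$y_j=x^\star-[W_j(\mathsf g)-W_j(\mathsf b)],\qquad\widehat y_j=x^\star-\Big[\max_aQ_j(\mathsf g,a)-\max_aQ_j(\mathsf b,a)\Big].$$
We prove $y_j\ge f(\tau_j)$ by induction. Initially, $y_0=x^\star\ge H/2\ge f(0)$.

For a nonempty chain, telescoping gives
$$F_\omega(\mathsf g,a)=1+\gamma W_e(\mathsf g),\qquad F_\omega(\mathsf b,a)=\gamma W_e(\mathsf b)+\gamma\sum_i\xi^a_{t_i}(y_{j_{i-1}}-y_{j_i}).$$
Since $\sum_i(y_{j_{i-1}}-y_{j_i})=x^\star-y_e$, it follows that
$$x^\star-[F_\omega(\mathsf g,a)-F_\omega(\mathsf b,a)]=\gamma^2y_e+\gamma\sum_i(\xi^a_{t_i}-p)(y_{j_{i-1}}-y_{j_i}).\tag{10}$$
For the empty chain the left side is $y_0$, so (10) holds with "$\ge$".

By regularity, the bonuses at $\mathsf g$ are all equal and are at most those at $\mathsf b$. Average (10) over $\mu_j$ and maximize over $a$. With $c$ as in (4),
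$$\widehat y_j\ge\gamma\Big(\gamma\,\mathbb Ey_e+\max_a\langle c,\xi^a-p\mathbf 1\rangle\Big)\ge\gamma\big(\gamma\,\mathbb Ey_e+D(c)\big)\ge f(\tau_j).$$
The second inequality is Lemma 3, whose uniformity permits $c$ to depend on the samples. The third is Lemma 1 with $q=1$.

For any reals $v,v'$, we have $\phi_j(v)-\phi_j(v')=\lambda(v-v')$ for some $\lambda\in[0,1]$. By (1), $y_j$ is therefore a convex combination of $\widehat y_j$ and $y_{j'}$. Since $y_{j'}\ge f(\tau_{j'})\ge f(\tau_j)$, the induction is complete.

Finally, $3\varepsilon\le y_j\le2\|W_j-V^\star\|_\infty$ and $3\varepsilon\le\widehat y_j\le2\|Q_j-Q^\star\|_\infty$. This proves (2). ∎

### A.2 Proof of Theorem 2

*Part (a).* Keep $\mathsf g$, and make $\mathsf b$ the root of a complete binary tree with $2^{q-1}\ge N$ leaves and zero rewards. At an internal node, the two actions lead to the two children. At a leaf, both actions lead to $\mathsf g$ with probability $p$ and to $\mathsf b$ otherwise. By symmetry, every action is optimal.

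Let $x^\star(s)=V^\star(\mathsf g)-V^\star(s)$. Then $x^\star(s)=1+\gamma x^\star(s')$ when $s'$ is a child of $s$, and $x^\star(s)=1+\gamma^2x^\star(\mathsf b)$ at a leaf. Hence
$$x^\star(\mathsf b)=H\,\frac{1-\gamma^q}{1-\gamma^{q+1}}\ge\frac H2 .$$
Put $y_j(s)=x^\star(s)-[W_j(\mathsf g)-W_j(s)]$ and $y_j=y_j(\mathsf b)$. For a leaf $s$, let $\xi^s_t$ indicate that its first action moves to $\mathsf g$ in sweep $t$. Work on the event of Lemma 3 for these vectors, and let $\mu_0$ be the point mass on the empty chain.

Here $W_j=\max_aQ_j(\cdot,a)$ for $j\ge1$. Regularity and the calculation behind (10) give, for all $j\ge0$,
$$y_j(s)\ge\gamma\,\mathbb E_{\mu_j}y_e(s')\qquad\text{for each child }s'\text{ of }s,$$
$$y_j(s)\ge\gamma\,\mathbb E_{\mu_j}\Big[\gamma y_e+\sum_i(\xi^s_{t_i}-p)(y_{j_{i-1}}-y_{j_i})\Big]\qquad\text{for each leaf }s.$$
The empty chain, and hence the case $j=0$, is covered by the equations for $x^\star$.

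Define a distribution $\mu$ as follows. Start from index $j$. Repeat $q-1$ times: if the current index is $i$, draw a chain from $\mu_i$ and move to its end. Then draw one more chain from the distribution of the index reached. The result is a chain for step $j$, and its law does not depend on any leaf.

Apply the first inequality along the path from the root to a leaf, and the second at that leaf. Maximizing over the leaves yields
$$y_j\ge\gamma^q\Big(\gamma\,\mathbb E_\mu y_e+\max_s\langle c,\xi^s-p\mathbf 1\rangle\Big)\ge\gamma^q\big(\gamma\,\mathbb E_\mu y_e+D(c)\big),$$
with $c$ as in (4). Lemma 1 and induction give $y_j\ge f(\tau_j)\ge3\varepsilon$, which implies (2).

*Part (b).* Let $\mathsf b$ be absorbing with reward $0$. Let $\mathsf g$ have reward $1$, move to $\mathsf b$ with probability $p$, and otherwise stay. Then $V^\star(\mathsf b)=0$ and $V^\star(\mathsf g)=1/(1-\gamma^2)\ge H/2$. Condition (3) forces $W_j(\mathsf b)=0$.

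Put $y_j=V^\star(\mathsf g)-W_j(\mathsf g)$, and define $c$ by (4) with $\mu=\mu_j$. Then $\operatorname{sp}(X_t)=|c_t|$ and $\sigma^2_{\mathsf g}(X_t)=p(1-p)c_t^2$. By Cauchy–Schwarz,
$$D(c)\le\tfrac12\max\{\|c\|_\infty,\sqrt p\,\|c\|_2\},$$
so the margin in (3) is at least $D(c)$. Also $V^\star(\mathsf g)-\overline Q_j(\mathsf g)\ge\gamma^2\mathbb Ey_e$.

Assume inductively that $y_i\ge f(\tau_i)$ for $i<j$. Lemma 1 with $q=1$ gives
$$V^\star(\mathsf g)-Q_j(\mathsf g)\ge\gamma^2\mathbb Ey_e+D(c)\ge f(\tau_j).$$
By the conditions on $\phi_j$, the value $W_j(\mathsf g)$ lies between $W_{j'}(\mathsf g)$ and $Q_j(\mathsf g)$. Thus $y_j\ge f(\tau_j)$, and (2) follows. ∎

### A.3 Proof of Theorem 3

Call an execution $G=\operatorname{Est}(U,R,T)$ *successful* if, at every pair,
$$0\le G(s,a)-PU(s,a)\le3\sigma_{s,a}(U)\sqrt{\iota/T}+16R\iota/T.\tag{11}$$

**Lemma 2 (One Epoch).** *Suppose that $\mathcal TV_0\le V_0\le H\mathbf 1$, that $V_0-V^\star\le u\mathbf 1$, and that all executions in the epoch are successful. Then $\mathcal TV_K\le V_K\le H\mathbf 1$ and $V_K-V^\star\le\frac34u\mathbf 1$.*

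*Proof.* *Step 1: monotonicity.* Since $\sum_\ell U_\ell=V_k$, we can write $Q_{k+1}=r+\gamma PV_k+w_k$ with $w_k\ge0$. If $\mathcal TV_k\le V_k$, the update gives
$$V_k\ge V_{k+1}\ge\mathcal TV_k\ge\mathcal TV_{k+1}.$$
By induction, $\mathcal TV_k\le V_k$ and $V^\star\le V_k\le V_0$ for all $k$. This is the invariant used by Chen, Lu and Zhang (2026).

*Step 2: a potential.* Define
$$Z_{1,k}=V_k,\qquad Z_{\ell,k}=R_\ell+V_k-V_{k_{\ell-1}}\quad(2\le\ell\le L).$$
For $k<K$, put $Z^+_{\ell,k}=Z_{\ell,k}+V_{k+1}-V_k$. We have $0\le V_k\le H$, and each iteration lowers a coordinate by at most $\rho$. For $\ell\ge2$, we also have $k+1-k_{\ell-1}\le d_\ell$. Hence
$$0\le Z^+_{\ell,k}\le Z_{\ell,k}\le R_\ell .$$
Let $\lambda_\ell=\theta/(d_\ell\rho)$ and $\eta=L\theta=1/50$. The parameter choices give
$$\lambda_\ell R_\ell\le\theta,\qquad\lambda_\ell R_\ell^2\le\theta u,\qquad\frac{34\iota}{\lambda_\ell T_\ell}\le\theta\rho,\qquad T_1\ge\dots\ge T_L.\tag{12}$$
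With squares taken coordinatewise, set
$$\Psi_k=\sum_\ell\lambda_\ell Z_{\ell,k}^2,\qquad\Phi_k=V_k-V^\star+\Psi_k .$$
Define $\Psi_k^+$ and $\Phi_k^+$ in the same way from $Z^+_{\ell,k}$ and $V_{k+1}$. Then $0\le\Psi_k\le\eta u$ and $0\le\Phi_k\le(1+\eta)u$.

*Step 3: the sampling error.* Fix $k$ and $(s,a)$. Write $w=w_k(s,a)$, $\sigma_\ell=\sigma_{s,a}(Z_{\ell,k})$ and $\sigma_{L+1}=0$. Up to an additive constant, $U_\ell$ equals $Z_{\ell,k}-Z_{\ell+1,k}$ for $\ell<L$, and $U_L$ equals $Z_{L,k}$. Thus $\sigma_{s,a}(U_\ell)\le\sigma_\ell+\sigma_{\ell+1}$. By (11), (12) and the AM–GM inequality,
$$w\le\sum_\ell\Big(6\sigma_\ell\sqrt{\frac\iota{T_\ell}}+\frac{16R_\ell\iota}{T_\ell}\Big)\le\sum_\ell\Big(\frac{\lambda_\ell\sigma_\ell^2}2+\frac{34\iota}{\lambda_\ell T_\ell}\Big)\le\frac12\sum_\ell\lambda_\ell\sigma_\ell^2+\eta\rho.\tag{13}$$

*Step 4: contraction.* We claim that
$$\|\Phi_k^+\|_\infty\le\gamma\|\Phi_k\|_\infty+5\eta\rho.\tag{14}$$
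Fix $s$. If $V_{k+1}(s)=V_k(s)-\rho$, then
$$\Phi_k^+(s)\le\Phi_k(s)-\rho\le\gamma\Phi_k(s)+\eta\rho .$$
Otherwise $V_{k+1}(s)\le Q_{k+1}(s,a)$ for a maximizing action $a$. In the rest of this step, $P$, $w$ and $\sigma_\ell$ refer to this pair. The Bellman equation gives
$$V_{k+1}(s)-V^\star(s)\le\gamma P(V_k-V^\star)+w.\tag{15}$$
We also have
$$Z^+_{\ell,k}(s)\le PZ_{\ell,k}+R_\ell/H+w .$$
For $\ell=1$, this uses $r\le1=R_1/H$. For $\ell\ge2$, Step 1 gives $V_{k_{\ell-1}}(s)\ge r(s,a)+\gamma PV_{k_{\ell-1}}$, and therefore
$$Z^+_{\ell,k}(s)\le R_\ell+\gamma P(V_k-V_{k_{\ell-1}})+w=\gamma PZ_{\ell,k}+R_\ell/H+w .$$

If $x,y\in[0,R]$, $v\ge0$ and $x\le y+v$, then $x^2\le y^2+2Rv$. Apply this at each level, and use $(PZ_{\ell,k})^2=P(Z_{\ell,k}^2)-\sigma_\ell^2$ and (12). We obtain
$$\Psi_k^+(s)\le P\Psi_k-\sum_\ell\lambda_\ell\sigma_\ell^2+2\eta\rho+2\eta w.\tag{16}$$
By (13), $(1+2\eta)w\le2w\le\sum_\ell\lambda_\ell\sigma_\ell^2+2\eta\rho$. Moreover, $P\Psi_k\le\gamma P\Psi_k+\eta\rho$. Adding (15) and (16) therefore gives $\Phi_k^+(s)\le\gamma P\Phi_k+5\eta\rho$, which proves (14).

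*Step 5: refreshing the targets.* We have $Z_{\ell,k+1}=Z^+_{\ell,k}$ unless $\ell\ge2$ and $m_{\ell-1}$ divides $k+1$. In that case the potential increases by at most $\lambda_\ell R_\ell^2=\theta d_\ell\rho$. This happens at most $K/m_{\ell-1}$ times at level $\ell$, so all such increases total at most $L\theta K\rho\le\eta u$. Iterating (14), and using $K\ge H/2$, gives
$$\|V_K-V^\star\|_\infty\le\|\Phi_K\|_\infty\le\gamma^K(1+\eta)u+5\eta u+\eta u\le(e^{-1/2}+0.14)u<\tfrac34u .\qquad∎$$

*Proof of Theorem 3.* The initial vector $H\mathbf 1$ satisfies the hypotheses of Lemma 2 with $u=H$. Until the first unsuccessful execution, Step 1 and the clipping ensure that each input $U_\ell$ takes values in an interval of length $R_\ell$. Each input is fixed before its sweeps are drawn, and there are at most $EKL$ executions. By Lemma 4 and a union bound, all are successful except with probability $6|\mathcal S||\mathcal A|EKLe^{-\iota}$.

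On this event, Lemma 2 gives $\|V-V^\star\|_\infty\le(3/4)^EH\le\varepsilon/2$. By Hoeffding's inequality, the last batch adds an error of at most $\varepsilon/2$, except with probability $2|\mathcal S||\mathcal A|e^{-\iota}$. The two failure probabilities sum to at most $\delta$.

An epoch uses $\sum_\ell\lceil K/m_\ell\rceil T_\ell$ sweeps, where $T_\ell=O(L^2\iota d_\ell)$. We have $d_\ell/m_\ell\le m\le2d_1^{1/L}$ for every $\ell$, and $d_\ell\le K$ for $\ell\ge2$. The epoch therefore costs
$$O\big(L^2\iota\,(d_1+LHd_1^{1/L})\big).$$
Between epochs, $d_1$ grows by the factor $16/9$, and it never exceeds $4n$. Summing over epochs gives $\sum d_1=O(n)$ and $\sum d_1^{1/L}=O(Ln^{1/L})$. The last batch costs $O(\iota n)$, which proves the sample bound.

Means and variances can be accumulated online, so each level stores only a constant number of tables. ∎

## Appendix B. Technical Lemmas

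We use the $\epsilon$-net theorem in the following form (Haussler and Welzl, 1987; Blumer et al., 1989). Consider a class of subsets of a finite probability space with VC dimension at most $d$, and let $\alpha\in(0,1/2]$. Draw at least $C'\alpha^{-1}(d\log(1/\alpha)+\log(2/\delta))$ independent points, where $C'$ is an absolute constant. Then, with probability at least $1-\delta$, the sample meets every set in the class that has measure at least $\alpha$.

**Lemma 3 (Uniform Maximization Bias).** *Let $1\le M\le Hn$. Let $\xi^1,\dots,\xi^N\in\{0,1\}^M$ have independent Bernoulli$(p)$ entries. With probability at least $1-\delta$,*
$$\max_a\langle c,\xi^a-p\mathbf 1\rangle\ge D(c)\qquad\text{for all }c\in\mathbb R^M .$$

*Proof.* Let $\mathcal V$ consist of the zero vector, the vectors $\frac12\mathbf 1_{\{t\}}$, and the vectors $\frac12\sqrt{p/|I|}\,\mathbf 1_I$ for nonempty $I\subseteq[M]$. For $v\in\mathcal V$, let $\nu_v$ be the product Bernoulli law with means $p+v_t\in[p,1-p]$. Fix $c\ne0$ and consider the halfspace
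$$A=\{\xi:Y\ge0\},\qquad Y=\langle c,\xi-p\mathbf 1-v\rangle .$$

Under $\nu_v$, the variable $Y$ is centered. Each coordinate of $\xi$ has variance at least $3p/4$, and its fourth central moment is at most its variance. Hence
$$\mathbb EY^4\le\Big(3+\frac4{3p}\Big)(\mathbb EY^2)^2\le\frac{25}{12p}(\mathbb EY^2)^2 .$$
Hölder's inequality gives $(\mathbb E|Y|)^2\ge(\mathbb EY^2)^3/\mathbb EY^4$. Since $\mathbb EY_+=\mathbb E|Y|/2$, Cauchy–Schwarz yields
$$\nu_v(A)\ge\frac{(\mathbb EY_+)^2}{\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac p9 .$$

Next, we change measure. For every $v\in\mathcal V$,
$$\mathbb E_{\nu_0}\Big(\frac{d\nu_v}{d\nu_0}\Big)^2=\prod_t\Big(1+\frac{v_t^2}{p(1-p)}\Big)\le\max\Big\{1+\frac1{3p},\ e^{1/3}\Big\}\le\frac1p .$$
By Cauchy–Schwarz, $\nu_0(A)\ge p\,\nu_v(A)^2\ge p^3/81$.

Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. By the $\epsilon$-net theorem and the choice of $N$, with probability at least $1-\delta$ every such set $A$ contains some $\xi^a$. On this event,
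$$\max_a\langle c,\xi^a-p\mathbf 1\rangle\ge\langle c,v\rangle$$
for all $c$ and all $v\in\mathcal V$, and hence for all $v$ in the convex hull of $\mathcal V$. That hull contains $0$, $\mathbf 1_I/(2|I|)$ and $\frac12\sqrt{p/|I|}\,\mathbf 1_I$. Since $\kappa$ is decreasing, it contains $\kappa(h)\mathbf 1_I$ whenever $h\ge\max\{1,|I|\}$. Taking the supremum proves the lemma. ∎

**Lemma 4 (Empirical Bernstein Bound).** *Let $U$ be fixed, with values in an interval of length $R$, and let $T\ge2$. At each pair, $G=\operatorname{Est}(U,R,T)$ satisfies (11) with probability at least $1-6e^{-\iota}$.*

*Proof.* Write $\sigma=\sigma_{s,a}(U)$. By Theorems 4 and 10 of Maurer and Pontil (2009), each of the three inequalities
$$\pm(\widehat\mu-PU)\le\widehat\sigma\sqrt{\frac{2\iota}T}+\frac{7R\iota}{3(T-1)},\qquad\widehat\sigma\le\sigma+R\sqrt{\frac{2\iota}{T-1}}$$
fails with probability at most $2e^{-\iota}$. When all three hold, $T-1\ge T/2$ gives
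$$0\le G-PU\le2\widehat\sigma\sqrt{\frac{2\iota}T}+\frac{10R\iota}T\le2\sqrt2\,\sigma\sqrt{\frac\iota T}+(4\sqrt2+10)\frac{R\iota}T .$$
This implies (11). ∎
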